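# A Short Proof of the Boosting Bounds for Weighted Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted clustering scheme of Nock and Nielsen comes with two main guarantees: a boosting bound on the fraction of badly clustered points, and a bound on the average loss. We prove both, with their original hypotheses and constants, from one inequality that holds on every subset of the data. The proof consists of a sign check, a telescoping sum and the inequality of arithmetic and geometric means. It uses no divergence and no derivative. It is a streamlining of the classical analysis of boosting, and rests on the same mechanism.

**Keywords:** Clustering algorithms, Boosting, Exponential weights.

## 1 Introduction

Boosting improves a learning procedure by repeatedly shifting weight towards the examples that it handles badly [1]. Its basic guarantee, in the form due to Schapire and Singer [2, Th. 1], bounds the training error by the product of the coefficients that normalize the weights. Kivinen and Warmuth [3] interpreted the reweighting as a projection for the information divergence.

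Nock and Nielsen [4] carried this projection over to clustering, and developed the approach further in [5]. Their boosting theorem [4, Lemma 3.8] bounds the fraction of points whose last loss fails to beat a combination of their earlier losses. Its companion [4, Lemma 3.7] bounds the average loss. Neither proof is written out in [4], but two separate routes are indicated. The first result is presented as the counterpart of the theorem of Schapire and Singer, and the second is reached through identities between divergences. Both need the sign of a Lagrange multiplier, which is found by differentiating the normalization coefficient twice.

Our purpose is to replace these routes by one short argument. Several of its ideas are borrowed.

- Expressing the last weights in closed form goes back to [1, 2].
- The remark that bad points are heavy, and therefore few, is Schapire's own intuition for the boosting theorem (see [6]).
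- Bounds relative to a subset are familiar in on-line learning [1, 7], and Orabona [8] analyzes boosting with the uniform distribution on the misclassified examples.
- Our Lemma 3.2 can be viewed as a case of the Gibbs variational inequality, which Balsubramani [9] uses in a unified account of exponential weights and boosting.

None of these results is assumed below.

Section 2 fixes the notation. Section 3 gives the proof, all of which lies in Subsections 3.1 and 3.2. Section 4 compares it with the known arguments and works out some examples. Section 5 concludes.

## 2 Definitions and Preliminaries

Let $S$ be a set of $m$ points, and $\mathbf u$ the uniform distribution on $S$. Vectors indexed by $S$ are written in bold, and $\mathbf v.\mathbf v'$ is their inner product. The clustering at time $t$ gives each point $x$ a density value $p_t(x)>0$. Nothing else about the clustering matters here.

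**Definition 2.1.** *The loss of $x$ at time $t$ is $\ell_t(x)=-\ln p_t(x)$, and the average loss is $L_t=\mathbf u.\boldsymbol\ell_t$. The variation of the loss is $\mathbf d_t=\boldsymbol\ell_{t+1}-\boldsymbol\ell_t$. The advantage over a distribution $\mathbf w_t$ is $\gamma_t=-\mathbf w_t.\mathbf d_t$.*

The scheme [4, Algorithm 2] starts from $\mathbf p_0$ and $\mathbf w_0=\mathbf u$. In round $t=0,1,\dots,T$, it picks $\mathbf p_{t+1}$, takes a real solution $c_t$ of

$$\sum_{x\in S}w_t(x)\,d_t(x)\,e^{-c_td_t(x)}=0, \tag{2.1}$$

and sets

$$w_{t+1}(x)=\frac{w_t(x)\,e^{-c_td_t(x)}}{Z_t},\qquad Z_t=\sum_{x\in S}w_t(x)\,e^{-c_td_t(x)}. \tag{2.2}$$

Each $\mathbf w_t$ is thus a distribution with positive entries. As in [4], the results concern runs for which the multipliers $c_0,\dots,c_T$ exist, since these appear in the statements.

**Definition 2.2.** *Let $Z=\prod_{t=0}^TZ_t$. Put $c_{-1}=0$ and $\delta_t=c_t-c_{t-1}$ for $0\le t\le T$. When $c_T\neq0$, let $\alpha_t=\delta_t/c_T$, and call*

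$$r(x)=\ell_{T+1}(x)-\sum_{t=0}^T\alpha_t\,\ell_t(x)$$

*the excess loss of $x$.*

The $\alpha_t$ sum to $1$. They are allowed to be negative.

## 3 Weighted Clustering

### 3.1 The sign of the solution to eq. (2.1)

The theorem needs only one fact about eq. (2.1).

**Lemma 3.1.** *If $\gamma_T>0$, then $c_T<0$.*

*Proof.* If $c_T\ge0$, then $ye^{-c_Ty}\le y$ for every real $y$, whatever its sign. The left-hand side of (2.1) at $t=T$ is then at most $\mathbf w_T.\mathbf d_T=-\gamma_T<0$, a contradiction. ∎

### 3.2 Properties of the scheme

The next Lemma says that a large set of points cannot have a large average excess loss.

**Lemma 3.2.** *Let the weights follow (2.2) for arbitrary reals $c_0,\dots,c_T$ with $c_T<0$. Then every nonempty $A\subseteq S$ satisfies*

$$\frac{|c_T|}{|A|}\sum_{x\in A}r(x)\ \le\ \ln\frac{mZ}{|A|}. \tag{3.3}$$

*Proof.* At each point of $S$, the logarithm of (2.2) reads

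$$(\ln w_{t+1}+c_t\ell_{t+1})-(\ln w_t+c_{t-1}\ell_t)=\delta_t\ell_t-\ln Z_t .$$

Summed over $t=0,\dots,T$, the left-hand side telescopes to $\ln w_{T+1}+c_T\ell_{T+1}+\ln m$. Since $\delta_t=c_T\alpha_t$ and $c_T<0$, this gives

$$|c_T|\,r(x)=\ln\big(mZ\,w_{T+1}(x)\big). \tag{3.4}$$

The weights $w_{T+1}(x)$, $x\in A$, sum to at most $1$, so their geometric mean is at most $1/|A|$. Averaging (3.4) over $A$ yields (3.3). ∎

The two guarantees now correspond to two choices of $A$.

**Theorem 3.3** (Lemmata 3.8 and 3.7 of [4]). *For every $T\ge0$ with $\gamma_T>0$,*

$$\frac1m\left|\Big\{x\in S:\ p_{T+1}(x)\le p_0(x)^{c_0/c_T}\prod_{t=1}^Tp_t(x)^{\delta_t/c_T}\Big\}\right|\ \le\ \prod_{t=0}^TZ_t, \tag{3.5}$$

*and*

$$L_{T+1}\ \le\ L_0+\sum_{t=1}^T\frac{\delta_t(L_t-L_0)}{c_T}+\frac1{c_T}\sum_{t=0}^T\ln\frac1{Z_t}. \tag{3.6}$$

*Proof.* Lemma 3.1 gives $c_T<0$, so (3.3) applies.

The set in (3.5) is $A=\{x:r(x)\ge0\}$. If it is empty, there is nothing to prove. Otherwise the left-hand side of (3.3) is nonnegative, so $|A|\le mZ$.

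For $A=S$, (3.3) becomes $L_{T+1}-\sum_{t=0}^T\alpha_tL_t\le(1/c_T)\ln(1/Z)$. This is (3.6), because the $\alpha_t$ sum to $1$. ∎

Eq. (2.1) was used in the last round only, and only for a sign. Both bounds therefore remain valid for approximate multipliers, provided that $c_T<0$ and the $Z_t$ are the normalizers actually used.

Other choices of $A$ give more. For $\theta\in\mathbb R$, the set $A=\{x:r(x)\ge\theta\}$ shows that at most a fraction $Ze^{-|c_T|\theta}$ of the points have excess loss $\theta$ or more.

### 3.3 The size of the normalization coefficients

This Subsection is not needed for Theorem 3.3. It shows that the right-hand side of (3.5) decays exponentially, a point addressed under a smallness assumption in [4, Lemma 3.5]. The estimate and its convexity argument are those of [2].

**Lemma 3.4.** *If $M_t=\max_x|d_t(x)|>0$, then $Z_t\le\sqrt{1-\gamma_t^2/M_t^2}$.*

*Proof.* Eq. (2.1) says that $\mathbf w_{t+1}.\mathbf d_t=0$. Hence $\mathbf d_t$ takes both signs, and $\rho=\gamma_t/M_t$ lies in $(-1,1)$. For any real $c$, the inequality $e^y\ge1+y$ gives

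$$\sum_xw_t(x)e^{-cd_t(x)}=Z_t\sum_xw_{t+1}(x)e^{(c_t-c)d_t(x)}\ge Z_t .$$

By convexity, $e^{-cy}\le\cosh(cM_t)-(y/M_t)\sinh(cM_t)$ for $|y|\le M_t$. Thus $Z_t\le\cosh(cM_t)+\rho\sinh(cM_t)$. Choosing $c$ with $\tanh(cM_t)=-\rho$ makes the right-hand side $\sqrt{1-\rho^2}$. ∎

If $|\gamma_t|/M_t\ge\rho_0$ in every round, the fraction in (3.5) is therefore at most $e^{-(T+1)\rho_0^2/2}$.

### 3.4 Clustering with a constant multiplier

**Lemma 3.5.** *Suppose that $T\ge1$, $\gamma_T>0$ and $c_0=\dots=c_T=c$. Then*

$$L_T\le L_0+\frac1c\sum_{t=0}^{T-1}\ln\frac1{Z_t},\qquad \frac{|\{x:\ell_T(x)\ge\ell_0(x)\}|}{m}\le\prod_{t=0}^{T-1}Z_t .$$

*Proof.* Lemma 3.1 gives $c<0$. Apply Lemma 3.2 with $T-1$ in place of $T$, so that $r=\ell_T-\ell_0$. Take $A=S$, and then $A=\{x:r(x)\ge0\}$ if this set is nonempty. ∎

This is [4, Lemma 3.9], except that the product printed there runs up to $T$. Subsection 4.2 shows that this index must be corrected.

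## 4 Comparisons and Examples

### 4.1 This proof vs the known arguments

The simplest proof of Theorem 3.3 that we can assemble from earlier work takes the sign of $c_T$ from [4] and the counting bound from [2]. It then obtains the loss bound by Jensen's inequality, which already avoids the divergence identities of [4]. We have not been able to consult the proofs in [5].

| Task | Assembled proof | Section 3 |
|---|---|---|
| Sign of $c_T$ | Differentiate the left-hand side of (2.1) and use its monotonicity | Compare termwise, by $ye^{-cy}\le y$ |
| Relating weights to losses | Unravel the update, then sum by parts | One telescoping sum |
| Bound (3.5) | Dominate an indicator by the exponential loss, and evaluate that loss | (3.3) on the bad points |
| Bound (3.6) | Apply a second inequality (Jensen) | (3.3) on all points |

The proof of Section 3 has fewer steps, needs no calculus, and yields a stronger statement. Its advantage is greatest for the two bounds taken together.

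For (3.5) alone, the saving is modest and lies in the first two rows, which are specific to the clustering statement. We do not claim to have simplified the classical theorem of Schapire and Singer itself.

Any proof of (3.5) must in fact prove that theorem for exactly optimized coefficients and a positive last edge. Given labels $y(x)=\pm1$ and real-valued classifiers $h_t$, choose the losses so that $d_t(x)=-y(x)h_t(x)$. Then (2.2) is the update of [2] with coefficients $a_t=-c_t$, and (2.1) says that $a_t$ minimizes the normalizer. The set in (3.5) consists of the examples with $y(x)\sum_ta_th_t(x)\le0$.

### 4.2 Examples on two points

Take any positive distributions $\mathbf w_0=\mathbf u,\mathbf w_1,\dots$ with $\mathbf w_{t+1}\ne\mathbf w_t$, and any negative numbers $c_t$. Starting from any $\mathbf p_0$, define $p_{t+1}=p_te^{-d_t}$ by

$$d_t(x)=\frac1{|c_t|}\left(\ln\frac{w_{t+1}(x)}{w_t(x)}-K_t\right),\qquad K_t=\sum_xw_{t+1}(x)\ln\frac{w_{t+1}(x)}{w_t(x)}>0 .$$

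Then (2.1) and (2.2) hold with $Z_t=e^{-K_t}$. Moreover $\gamma_t=(\mathbf w_{t+1}-\mathbf w_t).\mathbf d_t>0$, because the logarithm is increasing. We thus have a run of the abstract scheme. Let $m=2$, $T=1$ and $\mathbf w_1=(1/5,4/5)$.

With $\mathbf w_2=\mathbf u$, eq. (3.4) shows that (3.6) is an equality. The loss bound is therefore sharp.

With $\mathbf w_2=(4/5,1/5)$, we get $Z_0Z_1<Z_1=4^{-3/5}<1/2$. This explains why two corollaries in [4] are not reproduced here as printed.

- Take $c_0=c_1=-1$. Since $\mathbf d_0$ takes both signs, exactly half of the points have $\ell_1(x)\ge\ell_0(x)$. So the factor $Z_T$ cannot be kept in [4, eq. (3.21)].
- Take $c_0=-2/5$ and $c_1=-4/5$, so that $\alpha_0=\alpha_1=1/2$. The arithmetic-mean variant displayed at the end of [4, Subsection 3.3] would bound by $Z_0Z_1$ the fraction of points with $p_2\le(p_0+p_1)/2$. But the first point has $d_1=\ln2$, that is, $p_2=p_1/2$. The fraction is therefore at least $1/2$.

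The harmonic-mean variant mentioned in [4] does follow from (3.5) when all $\alpha_t\ge0$, since the weighted harmonic mean is at most the weighted geometric mean.

## 5 Conclusion

Up to a scale and a shift, the excess loss of a point is the logarithm of its last weight. Since the weights sum to one, their geometric mean on a set $A$ is at most $1/|A|$. On the badly clustered points this is the boosting theorem of Nock and Nielsen, and on the whole data set it is their loss bound. The Bregman projection explains the design of the algorithm, but the two guarantees need only the form of its update and the sign of its last multiplier.

## References

[1] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, pp. 119–139, 1997.

[2] R. E. Schapire and Y. Singer, "Improved boosting algorithms using confidence-rated predictions," in *Proc. of the 11th Conference on Computational Learning Theory*, 1998, pp. 80–91.

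[3] J. Kivinen and M. K. Warmuth, "Boosting as entropy projection," in *Proc. of the 12th Conference on Computational Learning Theory*, 1999, pp. 134–144.

[4] R. Nock and F. Nielsen, "An abstract weighting framework for clustering algorithms," in *Proc. of the SIAM International Conference on Data Mining*, 2004.

[5] R. Nock and F. Nielsen, "On weighting clustering," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 28, 2006.

[6] J. Boyd-Graber, "Boosting: Theory," lecture slides adapted from R. E. Schapire, CMSC 726, University of Maryland.

[7] A. Chernov and V. Vovk, "Prediction with advice of unknown number of experts," arXiv:1006.0475, 2010.

[8] F. Orabona, "Online learning: A modern introduction using convex optimization," arXiv:1912.13213.

[9] A. Balsubramani, "The concentration game: Bayesian updating, regret, and information," arXiv:2608.18061, 2026.
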